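# Eigenvalue asymptotics and essential spectra of Gibbs samplers for Bayesian regression models with shrinkage priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Posteriors of the Bayesian group lasso, sparse group lasso and fused lasso can be explored by a three-block Gibbs sampler (3BG) or a two-block Gibbs sampler (2BG). Jin and Tan (2019) proved that the 2BG operator is trace-class for the first two models when the prior on the residual variance has a positive scale parameter, and that the 3BG operator is never Hilbert–Schmidt. We replace both statements with sharp ones. The 2BG operator is trace-class in all cases, including those left open, and its trace has an explicit bound free of the data. Its $j$th eigenvalue is $\exp\{-(c+o(1))j^{1/(2d)}\}$, where $d$ is the number of groups for the group lasso and the number of covariates for the other two models. The constant $c$ depends on neither the data nor the hyperparameters. It has a closed form for the two group models, and for the fused lasso it reflects the linear dependence among the penalty terms. In contrast, no power of the 3BG operator is compact, for any normal scale mixture prior. For the three models, its essential spectral radius equals an explicit ratio of gamma functions.

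## 1 Introduction

In linear regression with many covariates, the coefficients often have a known structure: they come in groups, or neighboring coefficients tend to be similar. The Bayesian group lasso, sparse group lasso and fused lasso express such structure through shrinkage priors (Kyung et al., 2010; Xu and Ghosh, 2015). These priors are scale mixtures of normals, so the posterior can be sampled by updating the latent scales, the residual variance and the coefficients in turn. This is the three-block Gibbs sampler (3BG), whose geometric ergodicity was established by Vats (2017). Updating the last two blocks jointly, as proposed by Rajaratnam et al. (2019), gives the two-block Gibbs sampler (2BG).

The two samplers have been compared through their Markov operators. That the 2BG is trace-class while the 3BG is not Hilbert–Schmidt was shown for the lasso by Rajaratnam et al. (2019), for generalized double Pareto priors by Pal et al. (2017), and for Normal-Gamma priors with shape above $1/2$ by Zhang et al. (2019). Jin and Tan (2019), the work closest to ours, treated the three structured models. They left open whether the 2BG is trace-class for the fused lasso, and for the group models when the variance prior has scale zero. The latter is the prior used in their simulations. Recent trace-class results concern other models (Awadelkarim et al., 2026; Hamura, 2026), while Lee and Zhang (2024) and Cui and Qin (2025) bound mixing times of lasso samplers.

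These results do not say how fast the 2BG eigenvalues decay, or whether the 3BG is compact. We settle the open trace-class cases and answer both questions. The main difficulty is that the sparse group and fused penalties have more terms than there are coefficients. The 2BG operator then does not reduce to a product of one-dimensional operators, and for the fused lasso this changes the leading constant in the eigenvalue asymptotics.

Several ideas are borrowed. The parametrization $(\beta/\sigma,1/\sigma)$ appears in Park and Casella (2008) and Lee and Zhang (2024). The factorization of a data augmentation operator and the resulting trace formula are in Khare and Hobert (2011). Widom (1966) obtained root-exponential eigenvalue asymptotics for Hankel operators, which are one-dimensional relatives of our operator. Our decomposition by flags corresponds to the Bergman fan of a matroid (Ardila and Klivans, 2006). Our treatment of the 3BG follows the limit operator method (Rabinovich et al., 2004).

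Section 2 describes the models and samplers. Section 3 states the results and Section 4 discusses them. All proofs are in Section 5.

## 2 Bayesian Shrinkage Models and Their Gibbs Samplers

For a response $Y\in\mathbb R^n$ and an $n\times p$ design $X$, consider

$$
Y\mid\beta,\sigma^2\sim\mathcal N_n(X\beta,\sigma^2I),\qquad \beta\mid\eta,\sigma^2\sim\mathcal N_p(0,\sigma^2\Sigma_\eta),\qquad \sigma^2\sim\text{Inverse-Gamma}(\alpha,\xi). \tag{2.1}
$$

Here $\Sigma_\eta$ is positive definite, $\eta$ has a proper prior independent of $\sigma^2$, and $\alpha,\xi\ge0$. We assume that $\xi>0$ or $Y\ne0$, since otherwise the posterior is improper. Denote the posterior by $\mu$, and put

$$
\nu=n+2\alpha,\qquad \theta=\beta/\sigma,\qquad \rho=1/\sigma .
$$

The 3BG draws $\eta$, $\sigma^2$ and $\beta$ from their full conditionals, in that order. The 2BG draws $\eta$ and then $(\sigma^2,\beta)$. The Markov operators of their $(\beta,\sigma^2)$-chains on $L^2(\mu)$ are denoted by $\mathcal K_3$ and $\mathcal K_2$.

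Let $D_1,\dots,D_M$ be nonzero matrices with $p$ columns and $\bigcap_k\ker D_k=\{0\}$. Write $r_k=\|D_k\theta\|$. We focus on the priors

$$
p(\beta\mid\sigma^2)\propto\sigma^{-p}\exp\Big(-\sum_{k=1}^M r_k\Big). \tag{2.2}
$$

Because $e^{-r}=\sqrt{2/\pi}\int_0^\infty e^{-\tau^2/2-r^2/(2\tau^2)}d\tau$, this is a case of (2.1) with $\eta=\tau\in(0,\infty)^M$ and $\Sigma_\tau^{-1}=\sum_kD_k^TD_k/\tau_k^2$. Up to a rescaling of the latent variables, the following choices give the samplers of Jin and Tan (2019).

### 2.1 The Bayesian Group Lasso

The covariates are partitioned into groups $G_1,\dots,G_K$, and $r_k=\lambda\|\theta_{G_k}\|$. Thus $M=K$.

### 2.2 The Bayesian Sparse Group Lasso

The terms are $\lambda_1\|\theta_{G_k}\|$ and $\lambda_2|\theta_j|$, so $M=K+p$.

### 2.3 The Bayesian Fused Lasso

The terms are $\lambda_1|\theta_j|$ and $\lambda_2|\theta_{j+1}-\theta_j|$, so $M=2p-1$.

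The last two models satisfy the following condition, as does every prior (2.2) whose matrices all have rank one.

**(S)** Each $\ker D_k$ is an intersection of kernels of rank-one matrices among $D_1,\dots,D_M$.

## 3 Spectra of the Gibbs Samplers

Under (2.2), the posterior density of $(\theta,\rho,\tau)$ is proportional to $\rho^{\nu-1}e^{-Q/2-\|\tau\|^2/2}$, where

$$
Q=2\xi\rho^2+\|\rho Y-X\theta\|^2+\|\zeta\|^2,\qquad \zeta_k=r_k/\tau_k .
$$

The next lemma removes the data from our estimates.

**Lemma 1.** *Under (2.2) the posterior is proper, and $Q\mid\tau\sim\chi^2_{p+\nu}$. The conditional density of $\tau$ given $(\theta,\rho)$ is*

$$
f(\tau\mid\theta)=(2/\pi)^{M/2}e^{-\|\tau-\zeta\|^2/2}\le \exp\Big(\frac{\|\zeta\|^2}4-\frac{\|\tau\|^2}8-\frac{\|r\|_1}{20}\Big). \tag{3.1}
$$

### 3.1 The Two-block Gibbs Sampler

**Theorem 1.** *For every prior (2.2) and all $\alpha,\xi\ge0$, the operator $\mathcal K_2$ is trace-class, and*

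$$
\operatorname{tr}\mathcal K_2\le\Big\{e\Big(2+\frac{p+\nu}{M}\Big)\Big\}^{M/2}.
$$

Let $1=\Lambda_1\ge\Lambda_2\ge\cdots$ be the eigenvalues of $\mathcal K_2$, and let $N(t)=\#\{j:\Lambda_j>e^{-t}\}$. Put $d=K$ for the group lasso and $d=p$ under (S).

**Theorem 2.** *Consider the group lasso or any prior satisfying (S), with $\alpha,\xi\ge0$.*

*(a) There is $c>0$, depending only on $D_1,\dots,D_M$, such that $\Lambda_j\le\exp(\nu-cj^{1/(2d)})$ for all $j$ and all data.*

*(b) There is $\kappa\in(0,\infty)$ such that, as $t\to\infty$ and $j\to\infty$,*

$$
N(t)\sim\kappa\Big(\frac2{\pi^2}\Big)^d\frac{t^{2d}}{(2d)!},\qquad -\log\Lambda_j\sim\frac\pi{\sqrt2}\Big(\frac{(2d)!\,j}{\kappa}\Big)^{1/(2d)}.
$$

*The constant $\kappa$, given by (5.5), does not depend on $n,X,Y,\alpha,\xi$. It is unchanged when the $D_k$ are multiplied by positive numbers.*

**Theorem 3.** *For the group lasso and the sparse group lasso, $\kappa=1$. For the fused lasso,*

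$$
f_p\le\kappa\le2^{p-1}f_p,\qquad\text{where}\quad\sum_{p\ge0}f_px^p=\frac1{1+\log(1-x)}.
$$

*In this model $\kappa>1$ for all $p\ge2$, and $\kappa=2$ for $p=2$.*

**Remark 1.** The numbers $f_p$ grow like $\{e/(e-1)\}^p$. So, asymptotically in $t$, the fused lasso has more eigenvalues above $e^{-t}$ than the lasso, by a factor exponential in $p$. For every $p$, the two bounds on $\kappa$ determine the constant in $-\log\Lambda_j$ to within a factor $\sqrt2$.

### 3.2 The Three-block Gibbs Sampler

The essential spectrum of an operator $\mathcal K$ is the set of $z$ for which $\mathcal K-z$ is not Fredholm. Its radius equals $\lim_m\|\mathcal K^m\|_{\rm ess}^{1/m}$, where $\|\cdot\|_{\rm ess}$ is the distance to the compact operators. Define

$$
r_*=\frac{\Gamma(p/2+\nu/4)^2}{\Gamma(p/2)\,\Gamma(p/2+\nu/2)}\in(0,1).
$$

**Theorem 4.** *(a) For every model (2.1) with a proper posterior, the essential spectrum of $\mathcal K_3$ contains $[0,r_*]$. Hence no power of $\mathcal K_3$ is compact.*

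*(b) For every prior (2.2), the essential spectral radius of $\mathcal K_3$ equals $r_*$.*

**Remark 2.** Updating $\beta$ before $\sigma^2$ replaces $\mathcal K_3$ by its adjoint, so Theorem 4 covers that order too.

## 4 Discussion

Blocking changes the nature of the spectrum in these models. The 3BG spectrum contains an interval, which comes from the region $\sigma\to\infty$, where $\log\sigma$ moves by increments whose law does not depend on $\sigma$. The endpoint $r_*$ tends to one as $p\to\infty$ with $n$ fixed. The 2BG removes this motion and leaves a discrete spectrum with stretched exponential decay. That decay is governed by the singularity of the prior at $\theta=0$, which explains why the data do not affect its leading term.

Theorem 2(b) is asymptotic for fixed $n$ and $p$, and does not bound the spectral gap. For the fused lasso with $p\ge3$, we have the formula (5.5) and the bounds of Theorem 3, but no closed form for $\kappa$.

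## 5 Supplementary Materials

The letters $c,C$ denote positive constants that may change from line to line.

### 5.1 Proofs of Lemma 1 and Theorem 1

The posterior density of $\theta$ is $L(\theta)e^{-\|r\|_1}$, where

$$
L(\theta)\propto\int_0^\infty\rho^{\nu-1}e^{-\xi\rho^2-\|\rho Y-X\theta\|^2/2}d\rho .
$$

The function $L$ is continuous, positive and polynomially bounded, so the posterior is proper. For fixed $\tau$, $Q$ is a positive definite quadratic form in $(\theta,\rho)$, and the measure $\rho^{\nu-1}d\theta\,d\rho$ is homogeneous of degree $p+\nu$. Hence $Q\mid\tau\sim\chi^2_{p+\nu}$. The equality in (3.1) follows from $\tau_k\zeta_k=r_k$. The inequality follows from $\frac38\tau_k^2+\frac34\zeta_k^2\ge\frac{21}{20}\tau_k\zeta_k$. This proves Lemma 1.

For square integrable $g(\tau)$, let $Tg=E[g\mid\theta]$. Then $\mathcal K_2=TT^*$, and

$$
\operatorname{tr}\mathcal K_2=\|T\|_{\rm HS}^2=\iint f(\tau\mid\theta)\,\mu(d\theta\mid\tau)\,d\tau. \tag{5.1}
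$$

For $0<s<1$ we have $\|\tau-\zeta\|^2+s\|\zeta\|^2\ge s\|\tau\|^2/(1+s)$. Since $\|\zeta\|^2\le Q$, Lemma 1 bounds (5.1) by $(1+1/s)^{M/2}(1-s)^{-(p+\nu)/2}$. Take $s=M/(M+p+\nu)$. ∎

### 5.2 Proof of Theorem 2(a)

Put $q_k=r_k^2$ and $w_k=1/(2\tau_k^2)$. Let $H$ be the probability law with density $(4\pi)^{-1/2}w^{-3/2}e^{-1/(4w)}$, and use the same letter for its products. The posterior law of $w$ is $Z(w)H(dw)$, where $Z(w)=\int e^{-w\cdot q}L\,d\theta$. Moreover,

$$
Tg=e^{\|r\|_1}G,\qquad G=\int g(w)e^{-w\cdot q}H(dw). \tag{5.2}
$$

We use the min–max principle in two forms. First, $N(t)\le\dim\mathcal V$ if $Tg$ is within $e^{-t/2}$ of the space $\mathcal V$ whenever $\|g\|\le1$. Second, $N(t)\ge\dim\mathcal W$ if $\|Tg\|^2>e^{-t}\|g\|^2$ for all nonzero $g\in\mathcal W$.

**Flags.** Under (S), each rank-one term is the absolute value of a linear form, and these forms span the dual of $\mathbb R^p$. An ordered basis $z_1,\dots,z_d$ of such forms defines the chain of spaces $\operatorname{span}(z_j,\dots,z_d)$, which we call a *flag*. Fix one basis for each flag. For the group lasso, a flag is an ordering $z_1,\dots,z_d$ of $r_1,\dots,r_K$. Let $F$ be the number of flags.

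In either case $q_k$ is a positive semidefinite quadratic form in $z$. Its *level* $l(k)$ is the first index $j$ such that it involves $z_j$. The coefficient $c_k$ of $z_{l(k)}^2$ is then positive. The levels determine the flag. In these coordinates $L\,d\theta$ has density $\prod_j|z_j|^{m_j-1}$ times a continuous, positive, polynomially bounded function. Here the $m_j$ are the group sizes for the group lasso, and $m_j=1$ under (S).

For a suitable $C$, every $\theta$ satisfies

$$
|z_{j+1}|\le C|z_j|\quad\text{and}\quad |z_{l(k)}|\le Cr_k\qquad\text{for all }j,k \tag{5.3}
$$

for some flag. For the group lasso, sort the $r_k$. Under (S), choose $z'_d,z'_{d-1},\dots$ successively, each of least absolute value at $\theta$ among the forms outside the span of those already chosen. Every form of level $j$ then has absolute value between $|z'_j|$ and $C|z'_j|$. By (S), each $r_k$ is comparable to the largest of the forms whose kernels intersect in $\ker D_k$. Thus $r_k\asymp|z'_{l(k)}|\asymp|z_{l(k)}|$, which gives (5.3).

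**Truncation.** Let $R=C_0(t+\nu)$, with $C_0$ large. Restrict the kernel of $T$ to $\|r\|_1\le R$ and $\max_kw_k\le e^{2R}$. By (3.1) and (5.1), the discarded part has squared Hilbert–Schmidt norm at most $C2^{\nu/2}e^{-R/20}$.

**Cells.** For each flag, take a grid of small constant mesh in the coordinates $\operatorname{arsinh}(e^Rz_j)$. Keep the cells that contain a point $z^0$ satisfying (5.3) and $\|r\|_1\le R$. There are $O(R^d)$ of them. On the complex polydisc $|z_j-z_j^0|\le c(|z_j^0|+e^{-R})$, with $c$ small, (5.3) gives

$$
|q_k(z)-q_k(z^0)|\le\{q_k(z^0)+e^{-2R}\}/4 .
$$

Choose the mesh so that the cell lies in the polydisc of half the radii. For $z$ in the polydisc and $z'$ in the cell, we get $2\operatorname{Re}q_k(z)\ge q_k(z')-e^{-2R}$. Integrating over $z'$ shows that, for the retained $w$,

$$
e^{-2w\cdot\operatorname{Re}q(z)}\int_{\rm cell}L\le e^MZ(w).
$$

By Cauchy–Schwarz, $|G(z)|^2\int_{\rm cell}L\le e^M\|g\|^2$ throughout the polydisc.

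Now replace $G$ on the cell by its Taylor polynomial of degree $\lceil2R\rceil$ in each variable. For $\|g\|\le1$, the resulting squared $L^2(\mu)$ error in $Tg$ is at most $Ce^R4^{-2R}$. Each cell uses $O(R^d)$ dimensions. For $C_0$ large the total error is below $e^{-t/2}/2$. Hence $N(t)\le C(t+\nu)^{2d}$ for all $t\ge0$, with $C$ depending only on the $D_k$. This proves (a). ∎

### 5.3 Auxiliary Lemmas

From now on $t\to\infty$, $\delta>0$ is fixed, and $\Delta=t^{2/3}$. A quantity is *negligible* if it is $O(e^{-c\Delta^2})$. It remains so after multiplication by $e^{O(t)}$. For an interval or cube $I$, let $I[s]$ be obtained by moving every face outward by $s$, or inward if $s<0$.

**Lemma 2.** *Let $I\subset\mathbb R^d$ be a cube of side $\delta t$, and let $\ell=\delta t+2\Delta$. Let $\phi$ be holomorphic and bounded by one near $\{\operatorname{Re}x\in I[\Delta],\ |\operatorname{Im}x_j|\le b'_j\}$, and fix $0<b_j<b_j'$. For any translate $\Omega$ of $(2\pi/\ell)\mathbb Z^d$,*

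$$
\phi(x)=\sum_{\omega\in\Omega}c_\omega e^{i\omega\cdot x}+\text{negligible on }I,\qquad |c_\omega|\le Ce^{-\sum_jb_j|\omega_j|}.
$$

*Any fixed number of derivatives of the error are also negligible. Consequently, for $E>0$, the function and these derivatives are approximated within $t^Ce^{-Et}$ from a space, independent of $\phi$, of dimension*

$$
(1+o(1))\frac{(\delta Et^2/\pi)^d}{d!\,b_1\cdots b_d}.
$$

*Proof.* In each variable, apply Cauchy's formula on the rectangle with the kernel $k(s-x)$, where $k(s)=e^{-s^2}/s$. The vertical sides contribute negligibly. On the horizontal sides, replace $k(s-x)$ by $\sum_{m\in\mathbb Z}e^{i\omega_0m\ell}k(s-x+m\ell)$, where $\omega_0$ is the shift of the lattice in that coordinate. The added terms are negligible.

The new kernel has a Fourier series in $x$ with frequencies in $\omega_0+(2\pi/\ell)\mathbb Z$. Its coefficients are $\ell^{-1}\int_{\mathbb R}k(s-x)e^{-i\omega x}dx$, which a contour shift bounds by $C\ell^{-1}e^{-b_j|\omega|}$. Integration in $s$ gives the expansion, and all these estimates may be differentiated in $x$. For the last claim, keep the frequencies with $\sum_jb_j|\omega_j|\le Et$. ∎

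**Lemma 3.** *Let $I\subset[0,Ct]$ be an interval of length $\delta t$, let $a\in\mathbb R$ be fixed, and let $|\omega|\le Ct$. There is $\gamma$ supported in $I$, with $|\gamma|\le e^{\pi|\omega|/4+o(t)}\max_{s\in I}e^{-as}$, such that*

$$
\Phi(u)=\int\gamma(s)\exp(-e^{2(s-u)})\,ds
$$

*is bounded by $e^{O(t)}$, differs negligibly from $e^{(i\omega-a)u}$ on $I[-2\Delta]$, and is negligible outside $I[-\Delta/2]$.*

*Proof.* Let $\varphi$ be the standard normal density. Put $\omega_0=\omega+ia$ and

$$
\gamma_0(s)=\frac1\pi\int_{\mathbb R}\frac{e^{i\omega's-(\omega'-\omega_0)^2/2}}{\Gamma(i\omega'/2)}\,d\omega' .
$$

The classical inequality $|\Gamma(x+iy)|\ge\Gamma(x)(\cosh\pi y)^{-1/2}$ for $x\ge1/2$, together with the functional equation, gives

$$
|\Gamma(x+iy)|^{-1}\le2e^{\pi|y|/2}(2+2|x+iy|)^{|x|+2}.
$$

Shifting the contour to $\omega_0+is/2+\mathbb R$ therefore yields $|\gamma_0(s)|\le\exp(\pi|\omega|/4-s^2/4+C\log^2t)$.

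The derivative of $\exp(-e^{-2u})$ has Fourier transform $\Gamma(1+i\omega'/2)$. Hence the convolution of $\gamma_0$ with $\exp(-e^{-2u})$ equals $\varphi(u)e^{i\omega_0u}$: their derivatives have the same Fourier transform, and both functions vanish at $-\infty$.

Set $\gamma(s)=\int_{I[-\Delta]}\gamma_0(s-u')e^{i\omega_0u'}du'$. This gives $\Phi(u)=e^{i\omega_0u}(\varphi*1_{I[-\Delta]})(u)$, which has the stated properties. Restricting $\gamma$ to $I$ changes it negligibly in $L^1$, and so changes $\Phi$ negligibly. ∎

The next lemma is Gaussian elimination with pivoting, as in the Smith normal form. Let $\mathcal R$ be the ring of finite sums $\sum_ae^{-a\cdot x}P_a(\partial)$, where $a\in(\frac12\mathbb Z)^d$ and the symbols $P_a$ are rational functions. Multiplication is defined by $P(\partial)e^{-a\cdot x}=e^{-a\cdot x}P(\partial-a)$. Away from poles, these operators act on exponentials by $P(\partial)e^{s\cdot x}=P(s)e^{s\cdot x}$.

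Fix $y^0\in\mathbb R^d$ with $1,y^0_1,\dots,y^0_d$ rationally independent. The *order* of an element is the least $a\cdot y^0$ among its nonzero terms. It is attained by one term only, and orders add under multiplication. The order of a matrix is the least order of its entries. Write $\equiv$ for equality up to terms of order greater than one.

**Lemma 4.** *Let $A$ be a matrix over $\mathcal R$ of nonnegative order. There are matrices $B,U,V$ of nonnegative order with*

$$
B\equiv AU,\qquad A\equiv BV,
$$

*such that $B$ has polynomial symbols. Each column $B_m$ has order $a_m\cdot y^0<1$, and*

$$
B_me^{a_m\cdot x}=b_m(\partial)+\text{terms of positive order},
$$

*where the vectors $b_m$ are linearly independent over the rational functions. If $A$ has order less than one, then $B_1$ has the order of $A$, and no column has smaller order. Otherwise $B$ has no columns.*

*Proof.* Take an entry $P$ of least order, and stop if this order exceeds one. Write $P=e^{-a\cdot x}P_a(\partial)(1-W)$, where $W$ has positive order. For $k$ large,

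$$
P'=(1+W+\dots+W^k)P_a(\partial)^{-1}e^{a\cdot x}
$$

satisfies $PP'\equiv1$. If another column has entry $P''$ in the row of $P$, subtract from it the pivot column multiplied on the right by $P'P''$. This factor has nonnegative order, and the entry becomes $\equiv0$. Set the pivot column aside, discard terms of order above one, and repeat with the remaining columns.

These operations and their inverses have nonnegative order. Each pivot has least order in its column, and each column vanishes in the rows of earlier pivots. So the leading coefficients contain a triangular minor with nonzero diagonal. Finally, multiply each pivot column on the right by a common denominator of its symbols. ∎

We also need to avoid zeros of the symbols. Given finitely many nonzero polynomials and $\ell\asymp t$, there is a translate of $(2\pi/\ell)\mathbb Z^d$ on which each of them satisfies $|P(i\omega)|\ge t^{-C}$ for $\|\omega\|\le t^2$. Indeed, by the Remez inequality, $|P(i\omega)|<\epsilon$ only on a part of this ball of measure at most $Ct^{2d}\epsilon^c$. For $\epsilon$ a sufficiently negative power of $t$, the mean number of bad points over all translates is below one. We call a translate with no bad points *admissible*. The polynomials will be the numerators and denominators of the symbols being evaluated, and the minor in Lemma 4.

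### 5.4 Proof of Theorem 2(b)

We count the eigenvalues contributed by boxes on which each $|z_j|$ is about $e^{-ty_j}$. On such a box, different signs of the $z_j$ give almost the same value of $q$. Lemma 4 measures how well $G$ can distinguish them.

**Step 1: the constant.** Fix a flag and a point $y^0$ in $\mathcal C=\{0<y_1<\dots<y_d\}$ that is rationally independent as above. Write $z_j=\varepsilon_je^{-x_j}$, with signs $\varepsilon_j$. Identify two sign vectors if they give the same function $q$ of $x$, and call the classes *sheets*. Since $q$ is even, there are at most $2^{d-1}$ sheets. The group lasso has one.

Put $u_k=-\frac12\log(q_k/c_k)$. On each sheet, $u_k-x_{l(k)}$ is a convergent power series without constant term in the variables $e^{x_{l(k)}-x_j}$, $j>l(k)$. These variables are $O(e^{-ct})$ when $\operatorname{Re}x/t$ is near $y^0$.

Call $S\subset\{1,\dots,M\}$ *full* if it meets every level. For each full $S$, choose one representative in each level, and let $u^*\in\mathbb R^d$ collect their $u_k$. For the other $k\in S$, put $h_k=\exp(u_k-u^*_{l(k)})-1$. Define $a_S$ by $a_S\cdot x=\frac12\sum_{k\in S}x_{l(k)}$. For a multi-index $\iota$, consider the map

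$$
\phi\longmapsto h^\iota e^{-a_S\cdot u^*}\phi(u^*), \tag{5.4}
$$

whose values are vectors of functions of $x$ indexed by the sheets.

Expand (5.4) by Taylor's formula about $u^*=x$, and drop terms of order above one. This gives a column $A_{S,\iota}$ over $\mathcal R$ with polynomial symbols. For $x/t$ near $y^0$, the error is $O(e^{-t})$ times a bound for finitely many derivatives of $\phi$ near $x$. Only finitely many columns are nonzero. Apply Lemma 4 to the matrix $A$ that they form.

The finitely many strict inequalities between orders used here persist on a small closed cube about $y^0$. On that cube put $e_m(y)=a_m\cdot y$. By Vitali's theorem, almost all of $\mathcal C$ is covered by countably many disjoint cubes of this kind. Define

$$
\kappa=\frac{(2d)!}{d!}\sum_{\rm flags}\int_{\mathcal C}\sum_m\big(1-2e_m(y)\big)_+^d\,dy. \tag{5.5}
$$

The least order in (5.4) is $\|y\|_1/2$, attained when $S$ is the basis of the flag. Also $\int_{\mathcal C}(1-\|y\|_1)_+^d\,dy=1/(2d)!$. So if each flag has at most $J$ sheets,

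$$
F/d!\le\kappa\le JF/d!. \tag{5.6}
$$

The construction involves only the $D_k$. Rescaling them translates $x$, which changes no order.

**Step 2: boxes.** Fix $\epsilon>0$. For each flag, keep finitely many of the cubes, covering all but measure $\epsilon$ of $\mathcal C\cap[0,C_0+1]^d$. Consider the cubes $y+[0,\delta]^d$ of a $\delta$-grid that lie inside them. To each corresponds a *box* $\{\theta:x\in I\}$, where $I=t(y+[0,\delta]^d)$.

On a box, $r_k\asymp|z_{l(k)}|$, and different levels have exponentially different sizes. So $\theta$ determines the flag, and the boxes are disjoint up to null sets for large $t$.

Write $a\lesssim b$ if $a\le e^{C\delta t}b$ for all large $t$, with $C$ independent of $\delta$. Put $v=\exp(-t\sum_jm_jy_j)$. The density of $\mu$ with respect to $dx$ on the box is $\lesssim v$ and $\gtrsim v$. We show that the box contributes

$$
\frac1{d!}\Big(\frac{2\delta t^2}{\pi^2}\Big)^d\sum_m\big(1-2e_m(y)+O(\delta)\big)_+^d+o(t^{2d}) \tag{5.7}
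$$

dimensions to both an upper and a lower bound for $N(t)$.

**Step 3: upper bound.** Let $\|g\|\le1$, and truncate as in Section 5.2. Outside the boxes, use the cells of that section. Since $|\operatorname{arsinh}(e^Rz_j)|=(R-x_j)_++O(1)$, at most $C\epsilon t^d+o(t^d)$ cells are needed when $\delta$ is small. They use $C\epsilon t^{2d}+o(t^{2d})$ dimensions, with $C$ independent of $\epsilon$.

On a box we may further restrict $g$ to $w_k\le e^{2t(y_{l(k)}+2\delta)}$ for all $k$. Indeed, on the discarded set $e^{-w\cdot q}\le\exp(-ce^{2\delta t})$, while $Z(w)\ge e^{-Ct}$. For the remaining $w$, integrating over $|z_j|\le e^{-t(y_j+2\delta)}$ gives $Z(w)\gtrsim v$.

Decompose

$$
G=\sum_SG_S,\qquad G_S=\int g\prod_{k\in S}(e^{-w_kq_k}-1)\,dH .
$$

For $\operatorname{Re}q_k\ge0$ we have $\int|e^{-wq_k}-1|^2H(dw)\le C|q_k|^{1/2}$. Therefore

$$
|G_S|^2\lesssim v^{-1}\prod_{k\in S}|q_k|^{1/2}. \tag{5.8}
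$$

Suppose $S$ misses level $j$. On each sheet, $G_S$ is then holomorphic and $\lesssim v^{-1/2}$ on the domain of Lemma 2, with $b'_j$ any fixed number and the other widths equal to $\pi/8$. This holds because $q_k=c_kz_{l(k)}^2(1+o(1))$ there, and $l(k)\ne j$ for $k\in S$. As $b'_j$ is arbitrary, $G_S$ can be approximated within $v^{-1/2}e^{-t}$ using $o(t^{2d})$ dimensions.

Suppose $S$ is full. As a function of the independent variables $(u_k)_{k\in S}$, $G_S$ is holomorphic for $|\operatorname{Im}u_k|<\pi/4$. Expand it as

$$
G_S=\sum_\iota h^\iota e^{-a_S\cdot u^*}\phi_{S,\iota}(u^*).
$$

Fix $b<\pi/4$. By (5.8) and Cauchy's estimates, $|\phi_{S,\iota}|\lesssim v^{-1/2}C_b^{|\iota|}$ for $|\operatorname{Im}u_j^*|\le b$. So the sum of the full terms on the box equals $A\phi$, with error $\lesssim v^{-1/2}e^{-t}$.

By Lemma 2 we may replace $\phi$ by a vector $\hat\phi$ of trigonometric polynomials, with frequencies $\|\omega\|\le t^2$ in an admissible lattice. Then $A\hat\phi=B(V\hat\phi)$, again with error $\lesssim v^{-1/2}e^{-t}$. The matrix $V$ has nonnegative order, and its symbols are bounded by $t^C$ at these frequencies. Hence the components of $V\hat\phi$ are entire, and are $\lesssim v^{-1/2}$ on the domain of Lemma 2 with all widths slightly below $b$.

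Apply Lemma 2 to the $m$th component with $E=\frac12-e_m(y)+C'\delta$, where $C'$ is large. Drop the component if $E\le0$. The differential operator $B_m$ has coefficients $\lesssim e^{-te_m(y)}$, so the resulting error in $Tg$ is $o(e^{-t/2})$ in $L^2(\mu)$. Letting the widths tend to $\pi/4$ gives the count (5.7).

**Step 4: lower bound.** Call $I[-3\Delta]$ the *core* of a box, and let $\ell$ be its side. For each $m$, take the frequencies of an admissible translate of $(2\pi/\ell)\mathbb Z^d$ that satisfy

$$
\tfrac\pi2\|\omega\|_1\le t\{1-2e_m(y)-C'\delta\}. \tag{5.9}
$$

The number of pairs $(m,\omega)$ is (5.7). We construct a test function for each pair.

Let $\phi=U_me^{(a_m+i\omega)\cdot x}$, where $U_m$ is the $m$th column of $U$. Apply (5.4) to the components of $\phi$ and sum over $(S,\iota)$. Since $AU\equiv B$ and $e_m<1/2$, the result on the core is, for small $\delta$,

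$$
\{b_m(i\omega)+O(e^{-ct})\}e^{i\omega\cdot x}. \tag{5.10}
$$

On the other hand, expanding $h^\iota$ writes this result exactly as a sum of boundedly many products $\prod_{k\in S}e^{(i\omega'_k-a'_k)u_k}$, with coefficients $O(t^C)$. Here $\omega'$ equals $\omega$ on the representatives and is zero elsewhere, and

$$
\sum_{k\in S}a'_ky_{l(k)}\ge a_S\cdot y-e_m(y). \tag{5.11}
$$

We realize each such product as a transform (5.2) of a product function $g$.

- For $k\in S$, write $w_k=e^{2s}/c_k$. Under $H$, the density of $s$ is comparable to $e^{-s}$ on $s\ge0$. Take as the factor the function $\gamma$ of Lemma 3 for the interval $I_{l(k)}$, divided by this density. Its transform is $\Phi(u_k)$.
- For $k\notin S$, take a fixed bounded factor supported in $[1,2]$, with $H$-integral one and sufficiently many vanishing moments. Its transform is bounded. On the box it equals $1+O(e^{-C''t})$, with $C''$ as large as needed.

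On the support of this $g$ we have $w\cdot q\ge c\sum_je^{2ty_j}z_j^2$. The reason is that $z_j^2$ is at most a constant times the sum of the representative $q_k$ of levels $j,\dots,d$. Hence $Z(w)\le Cv$. By Lemma 3 and (5.11),

$$
\|g\|^2\lesssim v\,e^{\pi\|\omega\|_1/2}\prod_{k\in S}e^{t(1-2a_k')y_{l(k)}}\le v\,e^{\pi\|\omega\|_1/2+2te_m(y)}.
$$

Sum these product functions with their coefficients, and multiply by $v^{-1/2}$. By (5.9), the resulting test function has squared norm $\lesssim e^{t-C'\delta t}$. Its transform on the core is $v^{-1/2}$ times (5.10).

The transform is negligible on every other box. Indeed, a product is negligible unless $u^*\in I[-\Delta/2]$. If $u^*$ lies in this set, downward induction on the level gives $x_j=u_j^*+o(1)$, so $\theta$ is in the original box.

Now let $g$ be a linear combination of the test functions of all boxes, with a unit coefficient vector. There are polynomially many terms, so $\|g\|^2\lesssim e^{t-C'\delta t}$. Integrate $|Tg|^2$ over the core of the box whose coefficients have the largest norm. The exponentials $e^{i\omega\cdot x}$ are orthogonal there. By admissibility, the matrix with columns $b_m(i\omega)$ has least singular value at least $t^{-C}$. This dominates the errors in (5.10), so $\|Tg\|^2\gtrsim1$.

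For $C'$ large, the test functions are therefore linearly independent, and $\|Tg\|^2>e^{-t}\|g\|^2$ for all nonzero $g$ in their span.

Finally, sum (5.7) over the boxes. Let $t\to\infty$, then $\delta\to0$, then $\epsilon\to0$. Both bounds for $N(t)/t^{2d}$ converge to $\kappa(2/\pi^2)^d/(2d)!$. Inverting this relation gives the asymptotics of $\Lambda_j$. ∎

### 5.5 Proof of Theorem 3

For the two group models there are $d!$ flags, each with one sheet. So (5.6) gives $\kappa=1$.

For the fused lasso, count the flags $F_p$ according to $z_d$. If $z_d$ is a difference, setting it to zero leaves a fused lasso with $p-1$ coefficients. If $z_d$ is a multiple of $\theta_j$, setting it to zero leaves two separate fused lassos, whose flags can be interleaved freely. Thus $F_0=1$ and

$$
F_p=(p-1)F_{p-1}+\sum_{j=1}^p\binom{p-1}{j-1}F_{j-1}F_{p-j}.
$$

The series $f(x)=\sum_pF_px^p/p!$ satisfies $(1-x)f'=f^2$, so $f(x)=1/\{1+\log(1-x)\}$. The bounds follow from (5.6). For $p\ge2$ there are flags besides the $p!$ coordinate flags, so $\kappa>1$.

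For $p=2$ there are three flags, each with two sheets. After rescaling, the forms are $z_1$, $z_1+z_2$ and $z_2$. The first pivot column is $(1,1)^Te^{-(x_1+x_2)/2}$, so $e_1=(y_1+y_2)/2$. Elimination leaves the differences between the two rows. Their least order is $e_2=e_1+y_2-y_1$, attained for $S=\{z_1+z_2,z_2\}$. With $s=y_2-y_1$ we have $2e_1=2y_1+s$ and $2e_2=2y_1+3s$. The second integral in (5.5) is therefore one third of the first, and $\kappa=\frac32(1+\frac13)=2$. ∎

### 5.6 Proof of Theorem 4

On the joint space, let $P_1,P_2,P_3$ be the conditional expectations that resample $\eta,\sigma^2,\beta$, respectively. We identify $\mathcal K_3$ with $P_1P_2P_3P_1$ on the range of $P_1$.

Let $A_\eta=X^TX+\Sigma_\eta^{-1}$. Let $\mu_0$ be the probability law of $(\theta,\eta)$ obtained by weighting the prior with $e^{-\|X\theta\|^2/2}$. Under it, $\theta\mid\eta\sim\mathcal N(0,A_\eta^{-1})$. With respect to $\mu_*=\mu_0\otimes\rho^{\nu-1}d\rho$, the posterior has density proportional to

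$$
\psi=\exp\{\rho Y^TX\theta-\rho^2(\|Y\|^2/2+\xi)\}.
$$

Let $E_1,E_2,E_3$ be the corresponding orthogonal projections in $L^2(\mu_*)$. The operator $E_2$ multiplies $(\theta,\rho)$ by the random factor $\chi_{p+\nu}/(\theta^TA_\eta\theta)^{1/2}$. The operator $E_3$ redraws $\theta$ from $\mathcal N(0,A_\eta^{-1})$. Put $\mathcal K_*=E_1E_2E_3E_1$.

Transfer the $P_i$ to $L^2(\mu_*)$ by multiplying functions by $(d\mu/d\mu_*)^{1/2}$. They become $P_if=\sqrt\psi\,E_i(\sqrt\psi f)/E_i\psi$. Thus $P_1=E_1$. On each fiber of the conditioning variables, $P_i$ projects onto $\sqrt\psi$ and $E_i$ projects onto the constants.

For $i=3$, $\psi$ is proportional on the fiber to $e^{\rho Y^TX\theta}$. For $i=2$, it equals $e^{b\chi^2_{p+\nu}}$, where $b=(Y^TX\beta-\|Y\|^2/2-\xi)/(\beta^TA_\eta\beta)$. Hence the norms on the fibers satisfy

$$
\|P_3-E_3\|\to0\ \text{ as }\rho\to0,\qquad \|P_2-E_2\|\to0\ \text{ as }\|\beta\|\to\infty, \tag{5.12}
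$$

uniformly for $A_\eta$ in compact sets of positive definite matrices.

**Part (a).** The dilations $(W_\epsilon f)(\theta,\rho,\eta)=\epsilon^{-\nu/2}f(\theta,\rho/\epsilon,\eta)$ are unitary, commute with the $E_i$, and tend weakly to zero as $\epsilon\to0$. By (5.12) and dominated convergence, $W_\epsilon^{-1}P_iW_\epsilon\to E_i$ strongly. So $W_\epsilon^{-1}\mathcal K_3^*W_\epsilon\to\mathcal K_*^*$ strongly.

On functions of $\rho$ alone, $\mathcal K_*^*f(\rho)=Ef(\rho\chi_{p+\nu}/\chi_p)$, with independent chi variables. The Mellin transform of $L^2(\rho^{\nu-1}d\rho)$ turns this operator into multiplication by

$$
E\Big(\frac{\chi_{p+\nu}}{\chi_p}\Big)^{-\nu/2+i\omega}=\frac{|\Gamma(p/2+\nu/4+i\omega/2)|^2}{\Gamma(p/2)\Gamma(p/2+\nu/2)} .
$$

This continuous function of $\omega$ has range $(0,r_*]$. For $z\in[0,r_*]$ there are therefore unit vectors $f$ with $\|(\mathcal K_*^*-z)f\|$ arbitrarily small. Applying $W_\epsilon$ with $\epsilon$ small enough gives unit vectors $f_j\to0$ weakly with $\|(\mathcal K_3^*-z)f_j\|\to0$. Thus $\mathcal K_3-z$ is not Fredholm.

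**Part (b).** We first show that $\mathcal K_*$ has spectral radius at most $r_*$. For $f(\theta,\rho)$, let $\bar f(\theta)$ be its norm in $L^2(\rho^{\nu-1}d\rho)$. Minkowski's inequality gives $\overline{\mathcal K_*f}\le\mathcal K_0\bar f$, where

$$
\mathcal K_0g(\theta)=E\big[\chi_{p+\nu}^{-\nu/2}\big]\,E\big[(\theta^TA_\tau\theta)^{\nu/4}g(\theta')\mid\theta\big],
$$

with $\tau\sim f(\cdot\mid\theta)$ and $\theta'\sim\mathcal N(0,A_\tau^{-1})$. Hence $\|\mathcal K_*^m\|\le\|\mathcal K_0^m\|$.

Under $\mu_0$ we have $\|\zeta\|^2\le\theta^TA_\tau\theta\sim\chi_p^2$ given $\tau$. As in (5.1), the bound (3.1) gives

$$
\|\mathcal K_0\|_{\rm HS}^2\le C\,E\big[\chi_p^\nu e^{\chi_p^2/4}\big]<\infty .
$$

The same chi-squared law gives $\int\mathcal K_0g\,d\mu_0=r_*\int g\,d\mu_0$, so the spectral radius of $\mathcal K_0$ is positive. By the Krein–Rutman theorem, a compact positivity-preserving operator with positive spectral radius has a nonnegative eigenfunction for that radius. Integrating this eigenfunction shows that the radius is $r_*$.

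It remains to prove $\|\mathcal K_3^m\|_{\rm ess}\le\|\mathcal K_*^m\|$. Let $Q_0=\min_\theta Q$, a function of $(\rho,\tau)$. Choose a large $R$, then a large compact set $\mathcal T\subset(0,\infty)^M$, and then a small $\delta$. Split $P_1P_2P_3P_1$ into four terms by inserting indicators between $P_2$ and $P_3$.

1. *The set $Q_0>R$.* After an update of $\sigma^2$, we have $Q\sim\chi^2_{p+\nu}$ from any starting point. By Cauchy–Schwarz, $\|P_21_{Q_0>R}\|^2\le\Pr(\chi^2_{p+\nu}>R)$. So this term has small norm.

2. *The set $Q_0\le R$, $\tau\notin\mathcal T$.* The operator $P_3P_1$ acts separately at each $\rho$, and $Q-Q_0\sim\chi_p^2$ given $(\rho,\tau)$. By (3.1), after multiplication by this indicator, its squared Hilbert–Schmidt norm at each $\rho$ is at most $e^{R/4}2^{p/2}\int_{\mathcal T^c}e^{-\|\tau\|^2/8}d\tau$. So this term also has small norm.

3. *The set $Q_0\le R$, $\tau\in\mathcal T$, $\rho\ge\delta$.* This set of $(\rho,\tau)$ has finite Lebesgue measure. On functions of $(\rho,\tau)$, the operator $P_1P_2$ has transition density $f(\tau\mid\theta)\mu(\rho'\mid\beta,\tau)$. Since $\rho'$ is a scaled chi variable, this density is at most $C/\rho'\le C/\delta$ on the set. By invariance of $\mu$, the squared Hilbert–Schmidt norm is at most $C/\delta$ times the Lebesgue measure of the set. So this term is compact.

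4. *The set $\tau\in\mathcal T$, $\rho<\delta$.* For small $\delta$, the condition $Q_0\le R$ holds here automatically. Let $1_\delta$ be the indicator of the set. By (5.12), $\|1_\delta(P_3-E_3)\|\to0$ as $\delta\to0$. Also $\|(P_2-E_2)1_\delta E_3\|\to0$. Indeed, on $\|\beta\|>R'$ this norm is small for large $R'$ by (5.12). On the complement, use
$$
\|1_{\|\beta\|\le R'}1_\delta E_3\|^2\le\sup_{\tau\in\mathcal T}\mu_0(\|\theta\|\le R'\delta\mid\tau)\to0 .
$$

So, up to a compact operator, $\mathcal K_3$ is arbitrarily close in norm to operators of the form $\mathcal K'=E_1E_21_\delta E_3E_1$. These are contractions with $|\mathcal K'f|\le\mathcal K_*|f|$. Hence $\|\mathcal K_3^m\|_{\rm ess}\le\|\mathcal K_*^m\|$ for every $m$. The essential spectral radius is therefore at most $r_*$, and part (a) gives equality. ∎
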